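\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
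\newcommand{\be}{\mathbf{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}

\title{Limiting eigenvalue distributions of L\'evy and sparse\\ random tensors with continuous disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric tensor of order $p\geq3$ and dimension $N$ has $N(p-1)^{N-1}$ complex eigenvalues, the roots of its characteristic polynomial. We prove that their empirical distribution converges in probability to a deterministic law for real L\'evy tensors of any index $\alpha\in(0,2)$ whose entries have a bounded density. We prove the same for Erd\H{o}s--R\'enyi hypergraphs of any fixed mean degree, provided that the hyperedges carry i.i.d.\ weights, or the vertices an i.i.d.\ potential, with a bounded and compactly supported density.

The proof writes the logarithm of the characteristic polynomial as a limit of Monge--Amp\`ere energies. On a sparse random hypergraph these energies are given by a cavity equation, which we show has a unique solution at every mean degree.
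\end{abstract}
\tableofcontents

\section{Introduction and main results}

\subsection{General framework}

\paragraph{Symmetric tensor.}
Throughout, $p\geq3$ is fixed and $d=p-1$. A symmetric tensor of dimension $N$ is an array $T=(T_{i_1,\ldots,i_p})$, indexed by $[N]^p$, which is unchanged when its indices are permuted. Its \emph{diagonal} entries are the $T_{i,\ldots,i}$. For $x\in\C^N$ we write
\[
(T.x^d)_i=\sum_{j_1,\ldots,j_d}T_{i,j_1,\ldots,j_d}\,x_{j_1}\cdots x_{j_d},\qquad x^{\circ d}=(x_1^d,\ldots,x_N^d).
\]
The tensor with all entries equal to one is $\1^{\otimes p}$, and $(\be_i)$ is the canonical basis.

\paragraph{Hypergraph.}
Consider a $p$-uniform hypergraph on $[N]$ with a weight $w_e$ on each hyperedge and a potential $V_i$ at each vertex. Its adjacency tensor has entry $w_e/d!$ at each ordering of $e$, diagonal entries $V_i$, and zeros elsewhere. Weights of repeated hyperedges are added. The Erd\H{o}s--R\'enyi hypergraph $H(N,c)$ contains each $p$-subset of $[N]$ independently with probability $c/N^d$. Its mean degree tends to $c/d!$.

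\paragraph{Eigenvalues.}
Following Qi \cite{Qi}, $\lambda\in\C$ is an eigenvalue of $T$ if $T.x^d=\lambda x^{\circ d}$ for some $x\neq0$. The eigenvalues are the roots of the characteristic polynomial
\[
\chi_T(\lambda)=\Res\big(\lambda x^{\circ d}-T.x^d\big),
\]
where the resultant is normalized by $\Res(x^{\circ d})=1$. This polynomial is monic of degree $Nd^{N-1}$. We study the probability measure
\[
\mu_T=\frac1{Nd^{N-1}}\sum_{\chi_T(\lambda)=0}\delta_\lambda ,
\]
roots being counted with multiplicity. Even for real $T$ the eigenvalues are complex, so the moments $\int\lambda^k\dd\mu_T$ do not suffice to identify a limit.

\subsection{Main results}

We work in a class of models which contains both sparse and heavy-tailed tensors.

\begin{definition}\label{def:LK}
Let $T_N$ be random real symmetric tensors of dimension $N$ whose entries are independent up to symmetry. We call $(T_N)$ a \emph{L\'evy--Khintchine sequence} with parameters $(\Lambda,\tau)$ if, for some $\beta\in(0,2]$ and $C<\infty$, the following hold.
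\begin{itemize}
\item[(H1)] Each non-diagonal entry $X$ satisfies $|\E X\1_{|X|\leq1}|+\E\min(X^2,|X|^\beta)\leq CN^{-d}$.
\item[(H2)] The entries with distinct indices are copies of one variable $X_N$, and the limit $\Lambda(g)=\lim_N N^d\,\E g(X_N)$ exists for all $g\in C_c^\infty(\R)$ with $g(0)=0$.
\item[(H3)] The diagonal entries have a common law, whose absolute moment of order $\beta$ is at most $C$, and which converges weakly to $\tau$.
\end{itemize}
\end{definition}

A real heavy-Wigner tensor in the sense of Bonnin and Imbert \cite{BI} is of this type when its entries are identically distributed as in (H2) and (H3) and its parameters $(M_{k+2})_{k\geq0}$ are the moments of a unique measure.

\begin{theorem}\label{thm:main}
Let $(T_N)$ be a L\'evy--Khintchine sequence satisfying one of the following conditions.
\begin{itemize}
\item[(A)] The diagonal entries have a density bounded uniformly in $N$.
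\item[(B)] The diagonal entries have a density bounded by a power of $N$, and there are $\gamma,r_0\in(0,1]$ such that, for large $N$,
\[
N^d\,\P(|X_N|>r)\geq r^{-\gamma}\qquad\text{for } N^{-\gamma}\leq r\leq r_0 .
\]
\item[(C)] $T_N$ is the adjacency tensor of $H(N,c)$ with zero potential and with i.i.d.\ real weights having a bounded, compactly supported density.
\end{itemize}
Then $\mu_{T_N}$ converges weakly in probability to a deterministic probability measure $\mu$ on $\C$, which depends only on $p$ and $(\Lambda,\tau)$. The measure $\mu$ has no atom, except possibly at $0$ in case (C). If $\tau=\delta_0$, it is invariant under multiplication by $p$-th roots of unity. In cases (A) and (B), the tensors $T_N+b_N\1^{\otimes p}$ have the same limit for any deterministic $b_N\in[-1,1]$.
\end{theorem}

Theorem \ref{thm:main} is proved in Section \ref{sec:conclusion}. We apply it to the two models of \cite{BI}.

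\begin{theorem}[Sparse hypergraphs]\label{thm:ER}
Let $c>0$, and let $W$ be a real random variable with a bounded, compactly supported density.
\begin{enumerate}
\item If the hyperedges of $H(N,c)$ are weighted by independent copies of $W$ and the potential is zero, the eigenvalue distribution of the adjacency tensor converges weakly in probability to a deterministic probability measure.
\item The same holds if all weights equal $1$ and the $V_i$ are independent copies of $\delta W$, for any fixed $\delta>0$. As $\delta\downarrow0$, these limits converge weakly to a probability measure $\mu_c$ which does not depend on the law of $W$.
\end{enumerate}
\end{theorem}

\begin{theorem}[L\'evy tensors]\label{thm:Levy}
Let $\alpha\in(0,2)$ and let $X$ be a real random variable with a bounded density. Suppose that $\P(|X|>u)$ is regularly varying of index $-\alpha$ and that $\P(X>u)/\P(|X|>u)\to\theta_+$ as $u\to\infty$. Set $a_N=\inf\{u:\P(|X|>u)\leq N^{-d}\}$, and let the entries of $T_N$ be, up to symmetry, independent copies of $X/a_N$.

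Then $\mu_{T_N}$ converges weakly in probability to a probability measure which depends only on $(p,\alpha,\theta_+)$. It has no atom and is invariant under multiplication by $p$-th roots of unity.
\end{theorem}

\paragraph{Description of the limit.}
For a matrix $A$, one usually studies $\log|\det A|^2$ through $\log\det(A^*A+\eps)$. Section \ref{sec:energy} constructs a quantity $\cH_\eps$ which plays this role for the resultant. Section \ref{sec:cavity} proves that $\cH_\eps/N$ has a deterministic limit $h_\eps(\lambda)$ for every L\'evy--Khintchine sequence. For sparse hypergraphs with bounded weights and potential, $h_\eps$ is given by formula \eqref{eq:formula}, in terms of the unique fixed point of the cavity map \eqref{eq:cavity}. In general it is a limit of such expressions. Conditions (A)--(C) are used only to let $\eps\downarrow0$, in Section \ref{sec:small}. The function $h_0=\lim_{\eps\downarrow0}h_\eps$ is locally H\"older continuous and
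\begin{equation}\label{eq:mu}
\mu=\frac{d}{4\pi}\Delta h_0 ,
\end{equation}
both statements being understood on $\C\setminus\{0\}$ in case (C).

We do not obtain $\mu$ in closed form. We also do not prove convergence for $H(N,c)$ with unit weights and zero potential, where we expect the limit to be $\mu_c$.

\subsection{Relation to previous works}

\paragraph{Random tensors.}
Bonnin and Imbert \cite{BI} identify the group which preserves tensor eigenvalues and compute the limiting trace invariants of heavy-Wigner tensors. Their limiting spectral measures are those of an $N\times N$ matrix obtained by contracting the tensor, after truncation in the L\'evy case. Matrices attached to sparse hypergraphs are also studied in \cite{AP}. Here we treat the eigenvalues of the tensor itself.

Cooper \cite{Cooper} raised the problem of describing these eigenvalues for random hypergraphs and bounded the spectral radius of the centered tensor in the dense case. For even $p$, Liu and Bu \cite{LiuBu} found its exact order. The moments of $\mu_T$ have a combinatorial expansion \cite{CC}. The limit laws in \cite{BB,Gurau,DLST} concern other notions of spectrum, for Gaussian tensors. We know of no earlier limit theorem for $\mu_T$ with heavy tails, or for hypergraphs of bounded mean degree with a giant component.

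\paragraph{Random matrices.}
For $p=2$, the counterparts of our theorems are due to Ben Arous and Guionnet \cite{BAG} for L\'evy matrices, to Khorunzhy, Shcherbina and Vengerovsky \cite{KSV} for weighted graphs, and to Jung \cite{Jung} for L\'evy--Khintchine ensembles. Since our spectrum is complex, the problem is closer to the non-Hermitian ones solved in \cite{BCC} and \cite{SSS}, and we follow the outline of Girko's Hermitization \cite{BC}. The limit $\delta\downarrow0$ in Theorem \ref{thm:ER} is in the spirit of \'Sniady's regularization \cite{Sniady}. For matrices, the regularized determinant converges because it is a trace. We have no such representation of $\cH_\eps$, and its convergence is the main difficulty.

\paragraph{Methods.}
The relation between Chow forms and Monge--Amp\`ere energies is classical in arithmetic geometry \cite{Philippon,Zhang}; we prove the version that we need. The differential $Q$ below comes from equivariant localization \cite[Chapter 7]{BGV}. Our order parameter is an analogue of the supersymmetric one of Mirlin and Fyodorov \cite{MF}. Exchanging edges for cavity fields is the idea of the interpolation of Franz and Leone \cite{FL}; see also \cite{BM}. We close the interpolation with a Gronwall inequality and need no sign condition.

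\section{A Hermitization of the resultant}\label{sec:energy}

In this section the tensor is deterministic, and constants $C$ depend only on $p$.

\subsection{A Gibbs measure with constant partition function}

A polynomial $\Phi$ in $(x,\bar x)$ is \emph{admissible} if $\Phi=\sum_a|F_a|^2$ for a finite family of homogeneous polynomials $F_a$ on $\C^N$, of degrees $k_a\geq1$, which contains $\sqrt\eps x_1,\ldots,\sqrt\eps x_N$ for some $\eps>0$. We call the $F_a$ the \emph{members} of $\Phi$. Let $\cE=\sum_ix_i\partial_{x_i}$ and set
\[
m=\cE\Phi=\sum_ak_a|F_a|^2,\qquad M=(\partial_{x_i}\partial_{\bar x_j}\Phi)_{i,j},\qquad \sP(\dd x)=\pi^{-N}e^{-m}\det M\,\dd x .
\]
On differential forms, define
\[
D=\frac{\partial}{2\pi\ii},\qquad Q=\bar\partial-2\pi\ii\,\iota_\cE ,
\]
where $\iota_\cE$ is the interior product. The operator $Q$ is an odd derivation, and $Q^2=0$ because $\cE$ is holomorphic. For a function $g$ we have $QDg=\frac{\ii}{2\pi}\partial\bar\partial g-\cE g$. For a form $\Psi$, put
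\[
\av\Psi=\int_{\C^N}\Psi\wedge e^{QD\Phi}=\int\av\Psi_x\,\sP(\dd x),
\]
where only the top degree is integrated, and $\av\Psi_x$ is the ratio at $x$ of the top degree parts of $\Psi\wedge e^{QD\Phi}$ and $e^{QD\Phi}$. On functions, $\av\cdot$ is integration against $\sP$.

At each point, write $\partial\bar\partial\Phi=\sum_{j=1}^N\zeta_j\wedge\bar\zeta_j$, and let $(\cdot,\cdot)$ be the Hermitian product on $(1,0)$-forms for which the $\zeta_j$ are orthonormal. Expanding in this basis gives Wick's formula
\begin{equation}\label{eq:wick}
\Big\langle\bigwedge_{l=1}^k\frac{\ii}{2\pi}\,a_l\wedge\bar b_l\Big\rangle_x=\det\big((a_l,b_{l'})\big)_{l,l'\leq k},
\end{equation}
while forms of bidegree $(r,r')$ with $r\neq r'$ have value zero. The matrix $P_{ab}=(\dd F_a,\dd F_b)$ is the orthogonal projection onto the range of the Jacobian matrix of $F=(F_a)$. In particular $\|P\|\leq1$.

An interior product has no top degree part, and $Qe^{QD\Phi}=0$. Stokes' formula therefore gives
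\begin{equation}\label{eq:stokes}
\av{Q\Psi}=0
\end{equation}
whenever the coefficients of $\Psi$ and their first derivatives are $O(e^{sm})$ for some $s<1$. Taking $\Psi=g'Dg$ for two functions $g,g'$, we obtain
\begin{equation}\label{eq:ibp}
\av{g'\,QDg}=-\av{(\partial g,\partial\bar g')}.
\end{equation}
Along a smooth family of admissible polynomials, with $\eps$ bounded below,
\begin{equation}\label{eq:variation}
\frac{\dd}{\dd s}\av\Psi=\av{\dot\Psi+\Psi\wedge QD\dot\Phi}.
\end{equation}
By \eqref{eq:stokes}, $\av1$ is constant on the segment from $\|x\|^2$ to $\Phi$. Hence $\sP$ is a probability measure. Its tails can be bounded independently of $\Phi$.

\begin{lemma}\label{lem:tails}
Let $u_a=k_a|F_a|^2$. If $\psi$ is smooth, $\psi(0)=0$ and $\psi'(u)=O(e^{su})$ for some $s<1$, then
\begin{equation}\label{eq:OU}
\av{\psi(u_a)}=\av{P_{aa}\psi'(u_a)}.
\end{equation}
Consequently $\av{u_a^r}\leq r!$ for integers $r$, $\av{e^{su_a}}\leq(1-s)^{-1}$ for $0\leq s<1$, and $\av{P_{aa}\1_{u_a\leq t}}\leq t$. Moreover, for $0<s\leq1/4$ and any $n$ members, $\sP(n^{-1}\sum_ae^{su_a}>3)\leq C/n$.
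\end{lemma}

\begin{proof}
We have $QDF_a=-k_aF_a$. Apply \eqref{eq:ibp} with $g=F_a$ and $g'=G\bar F_a\psi(u_a)/u_a$, where $G$ is a real function:
\[
\av{G\psi(u_a)}=\av{GP_{aa}\psi'(u_a)}+\Big\langle\frac{\psi(u_a)}{u_a}\bar F_a\,(\dd F_a,\partial G)\Big\rangle .
\]
The case $G=1$ is \eqref{eq:OU}. The three consequences follow by taking $\psi=u^r$, summing the exponential series, and approximating $\min(u,t)$.

Now let $Z=n^{-1}\sum_ae^{su_a}$, $\psi=e^{su}-1$ and $G=\chi(Z)$, where $\chi$ is smooth, nondecreasing, zero below $2$ and one above $3$. Average over $a$. As $\|P\|\leq1$, the last term is at most $Cn^{-2}\sum_a\av{(1+u_a)e^{2su_a}}\leq C/n$. Thus $\av{\chi(Z)((1-s)Z-1)}\leq C/n$, and $(1-s)Z-1\geq1/2$ wherever $\chi(Z)\neq0$.
\end{proof}

\subsection{The energy}

If $g$ and $g'$ are differences of admissible polynomials, then $g'QDg$ is a real form. Both sides of \eqref{eq:ibp} are then real, hence symmetric in $g$ and $g'$. By \eqref{eq:variation}, the one-form $\dot\Phi\mapsto\av{\dot\Phi}$ is therefore closed on the convex cone of admissible polynomials. Let $\cH$ be its primitive:
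\begin{equation}\label{eq:energy}
\frac{\dd}{\dd s}\cH(\Phi_s)=\av{\dot\Phi_s},\qquad \cH(\eps\|x\|^2)=N\log\eps .
\end{equation}
This is a Monge--Amp\`ere energy. On a segment its second derivative is $-\av{(\partial\dot\Phi,\partial\dot\Phi)}\leq0$. Therefore
\begin{equation}\label{eq:concave}
0\leq\cH(\Phi')-\cH(\Phi)\leq\av{\Phi'-\Phi}_\Phi\qquad\text{if }\Phi\leq\Phi' .
\end{equation}

For a system $f=(f_1,\ldots,f_N)$ of homogeneous polynomials of degree $d$, with Jacobian matrix $J(x)$, define
\[
\cH_\eps(f)=\cH(\|f\|^2+\eps\|x\|^2),\qquad \cH_0(f)=\lim_{\eps\downarrow0}\cH_\eps(f).
\]
We write $\cH_\eps(\lambda,T)$ when $f=\lambda x^{\circ d}-T.x^d$. The diagonal entry of $P$ at the member $\sqrt\eps x_i$ is $P_i=\eps\,((J^*J+\eps)^{-1})_{ii}$. By \eqref{eq:OU},
\begin{equation}\label{eq:count}
\eps\,\partial_\eps\cH_\eps=\sum_in_i,\qquad n_i:=\av{\eps|x_i|^2}=\av{P_i}\in[0,1].
\end{equation}
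The function $\cH_\eps$ is convex in $\log\eps$. Indeed, with $g=\eps\|x\|^2$, its second derivative is $\av{g-(\partial g,\partial g)}$, which is nonnegative since $\|P\|\leq1$.

\begin{proposition}\label{prop:resultant}
There is a constant $c_d$ such that, whenever $\Res(f)\neq0$,
\[
\cH_0(f)=d^{-N}\log|\Res(f)|^2+Nc_d .
\]
\end{proposition}

\begin{proof}
On compact subsets of the connected set $\{\Res\neq0\}$, the ratio $\|f(x)\|/\|x\|^d$ is bounded below. So the derivatives of $\cH_\eps(f)$ in $f$ and $\eps$ converge locally uniformly as $\eps\downarrow0$, and $\cH_0$ is finite and $C^1$ on this set. For $f=x^{\circ d}$ the measure $\sP$ is a product, so $\cH_0(x^{\circ d})=Nc_d$ for some $c_d$. It remains to compare derivatives along $f+tg\be_i$, where $t\in\C$ and $g$ is homogeneous of degree $d$.

The map $f$ is finite, so $\ell(y)=\sum_{f(x)=y}g(x)$, with multiplicities, is holomorphic. It is homogeneous of degree one, hence linear. At $t=0$, the change of variables $y=f(x)$ gives
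\[
\partial_t\cH_0=\pi^{-N}\!\int g\bar f_i\,e^{-d\|f\|^2}|\det J|^2\dd x=\pi^{-N}\!\int\ell(y)\bar y_i\,e^{-d\|y\|^2}\dd y=d^{-N-1}\ell(\be_i).
\]
Poisson's formula \cite[Chapter 13]{GKZ} states that
\[
\Res(f+tg\be_i)=\Res(f)\prod_\xi\Big(1+t\,\frac{g(\xi)}{f_i(\xi)}\Big),
\]
where $\xi$ runs over the common projective zeros of $(f_j)_{j\neq i}$, with multiplicities. Each $\xi$ corresponds to $d$ solutions of $f(x)=\be_i$, at which $g(x)=g(\xi)/f_i(\xi)$. Hence $\partial_t\log|\Res|^2=\ell(\be_i)/d$, as required.
\end{proof}

In particular, if $\lambda$ is not an eigenvalue of $T$, then
\begin{equation}\label{eq:potential}
U_T(\lambda):=\int\log|\lambda-z|\,\mu_T(\dd z)=\frac d2\Big(\frac{\cH_0(\lambda,T)}N-c_d\Big).
\end{equation}

\begin{lemma}\label{lem:perturbation}
\begin{enumerate}
\item Let $v$ be a unit vector and $g$ a homogeneous polynomial of degree $d$ whose coefficients have $\ell^1$ norm at most $A$. Then $|\cH_\eps(f+gv)-\cH_\eps(f)|\leq C\log(2+A+1/\eps)$.
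\item Let $g(w)$ be the change in $\cH_\eps(\lambda,T)$ when $w\in\R$ is added to one entry of $T$ and to its symmetric copies. Then
\[
|g(w)|\leq C\log(2+|w|+1/\eps),\qquad |g'|\leq C\eps^{-d/2},\qquad |g''|+|g'''|\leq C_\eps ,
\]
where $C_\eps$ depends only on $p$ and $\eps$. Also, $\cH_\eps(\lambda,T)$ is $CN\eps^{-d/2}$-Lipschitz in $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A unitary recombination of the $f_i$ does not change $\Phi=\|f\|^2+\eps\|x\|^2$, so we may take $v=\be_1$. The perturbed polynomial is at most $\Phi+\psi$, where $\psi=|f_1|^2+2|g|^2$. By Lemma \ref{lem:tails} and concavity,
\[
\av\psi_{\Phi+s\psi}\leq\min(2/s,\av\psi_\Phi)\leq\min(2/s,\,1+CA^2\eps^{-d}).
\]
Integrating over $s\in[0,1]$ gives the upper bound. Exchanging the two systems gives the lower bound.

(2) One entry affects at most $p$ of the $f_i$, so the first bound follows from (1). We have $g'=\av{\dot\Phi}$, where $\dot\Phi=2\,\mathrm{Re}\sum_i\dot f_i\bar f_i$ and each $\dot f_i$ is a constant times a monomial of degree $d$. Lemma \ref{lem:tails} bounds $g'$, and in the same way the derivative in $\lambda$. By \eqref{eq:variation}, each further derivative is the bracket of a fixed polynomial in the $x_i,f_i,\dd x_i,\dd f_i$ and their conjugates, where $i$ runs over the indices of the entry. It is bounded by \eqref{eq:wick} and Lemma \ref{lem:tails}.
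\end{proof}

\section{Convergence of the energy}\label{sec:cavity}

We first treat a Poisson model, and pass to general sequences in Section \ref{sec:lindeberg}. Let $\nu$ and $\tau$ be compactly supported probability measures on $\C$, and let $\bar c\geq0$. The hypergraph $G_N$ on $[N]$ has a Poisson number of hyperedges, with mean $\bar cN/p$. They are independent uniform $p$-subsets with independent weights of law $\nu$, and the $V_i$ are independent of law $\tau$. For any weighted hypergraph, the system $f$ is
\[
f_i=(\lambda-V_i)x_i^d-\sum_{e\ni i}w_e\prod_{j\in e\setminus\{i\}}x_j .
\]
Fix $\lambda$, $\eps>0$ and an auxiliary parameter $\kappa>0$. Until the end of Section \ref{sec:interpolation}, constants may depend on these parameters and on $\bar c,\nu,\tau$, but never on $N$ or on the hypergraph. We use the admissible polynomial
\[
\Phi=\sum_i\varphi\circ\sigma_i,\qquad \sigma_i=(x_i,f_i),\qquad \varphi(x,z)=|z|^2+\eps|x|^2+\kappa|x|^{2p}.
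\]

\subsection{Forms on the one-vertex space}

Equip $\cS=\C^2$ with the vector field $\cE=x\partial_x+d\cdot z\partial_z$, and define $Q$ on the powers of $\cS$ as before. By Euler's identity, $Q$ commutes with pull-back by the $\sigma_i$. Set $m_1=\cE\varphi=d|z|^2+\eps|x|^2+p\kappa|x|^{2p}$.

A \emph{monomial} $\phi$ is a monomial in $x,z,\bar x,\bar z$, whose modulus we denote by $|\phi|$, times the ordered product of a subset of $\dd x,\dd z,\dd\bar x,\dd\bar z$. Its \emph{charge} is the number of holomorphic differentials minus the number of antiholomorphic ones. It is \emph{neutral} if its charge is zero. For $s>0$ let $W_s(\phi)=\sup_\cS|\phi|e^{-sm_1}$. Dilating $\cS$ by $2^{1/(2p)}$ at most doubles $m_1$, so $W_{2s}(\phi)\leq2^{-r/(2p)}W_s(\phi)$ if $|\phi|$ has degree $r$. Hence
\begin{equation}\label{eq:summable}
\sum_\phi W_{2s}(\phi)/W_s(\phi)<\infty .
\end{equation}
Fix $\theta=1/(1000p)$. For a form $\Psi=\sum\Psi_{\phi_1,\ldots,\phi_k}\,\phi_1^{(1)}\wedge\cdots\wedge\phi_k^{(k)}$ on $\cS^k$, where the superscript indicates the factor, put
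\[
\|\Psi\|=\sum|\Psi_{\phi_1,\ldots,\phi_k}|\,W_{8\theta}(\phi_1)W_\theta(\phi_2)\cdots W_\theta(\phi_k).
\]
The \emph{majorant} of $\Psi$ is the function $\sum|\Psi_{\phi_1,\ldots,\phi_k}|\prod_l|\phi_l^{(l)}|$. If it is at most $A\exp(\sum_ls_lm_1^{(l)})$, then $|\Psi_{\phi_1,\ldots,\phi_k}|\leq A/\prod_lW_{s_l}(\phi_l)$, and \eqref{eq:summable} gives
\begin{equation}\label{eq:cauchy}
\sum|\Psi_{\phi_1,\ldots,\phi_k}|\prod_lW_{2s_l}(\phi_l)\leq C_{s_1,\ldots,s_k}A .
\end{equation}
Call a function on $\cS^k$ \emph{mild} if it is $O(\exp(s\sum_lm_1^{(l)}))$ for every $s>0$.

Adding a hyperedge of weight $w$ composes the $\sigma_i$ at its $p$ vertices with the map
\[
S_w:\cS^p\to\cS^p,\qquad (x_l,z_l)_l\mapsto(x_l,z_l-\xi_l)_l,\qquad \xi_l=w\prod_{j\neq l}x_j .
\]
Let $\varphi^\oplus=\sum_l\varphi^{(l)}$ and $\eta_w=D(S_w^*\varphi^\oplus-\varphi^\oplus)$. The weight $e^{QD\Phi}$ is multiplied by the pull-back of
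\begin{equation}\label{eq:R}
R_w=e^{Q\eta_w}=1+QB_w,\qquad B_w=\eta_w\wedge\int_0^1e^{sQ\eta_w}\dd s .
\end{equation}
These forms are symmetric in the $p$ factors. All terms of $R_w$ have total charge $0$, and all terms of $B_w$ have total charge $1$. Define
\[
B=\int B_w\,\nu(\dd w),\qquad \Psi_\phi=\int(S_w^*\phi^{(1)}-\phi^{(1)})\wedge R_w\,\nu(\dd w).
\]

\begin{lemma}\label{lem:forms}
The majorants of $R_w$ and $B_w$ are mild, uniformly for bounded $w$. Moreover $\|B\|\leq C$, and $\|\Psi_\phi\|+\|Q\phi\|\leq CW_\theta(\phi)$ uniformly over all monomials $\phi$.
\end{lemma}

\begin{proof}
The scalar part of $Q\eta_w$ has majorant at most $d\sum_l(2|z_l||\xi_l|+|\xi_l|^2)$, and $|\xi_l|^2\leq C\sum_j|x_j|^{2d}$. Since $d<p$ and $\kappa>0$, its exponential is mild. The rest of $Q\eta_w$ is nilpotent with polynomial coefficients. This proves the first claim, and $\|B\|\leq C$ follows from \eqref{eq:cauchy}.

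The majorant of $S_w^*\phi^{(1)}$ is at most a fixed polynomial times
\[
W_\theta(\phi)\exp\big(\theta m_1(|x_1|,|z_1|+|\xi_1|)\big)\leq W_\theta(\phi)\exp\big(2\theta m_1^{(1)}+2d\theta|\xi_1|^2\big).
\]
That of $Q\phi$ is at most a fixed polynomial times $|\phi|(|x|+1,|z|+1)\leq CW_\theta(\phi)e^{2\theta m_1}$. So the majorants of $\Psi_\phi$ and $Q\phi$ are at most $W_\theta(\phi)\exp(2\theta m_1^{(1)})$ times a fixed mild function. Apply \eqref{eq:cauchy} with $s_1=4\theta$ and $s_l=\theta/2$ for $l\geq2$.
\end{proof}

Now take any weighted hypergraph whose vertex set contains $[N]$. Define the following functions of the configuration $x$:
\[
\rho(\phi)=\frac1N\sum_{i\leq N}\av{\sigma_i^*\phi}_x,\qquad \|\phi\|_x^2=\frac1N\sum_{i\leq N}|\phi|^2(\sigma_i),\qquad \Xi=\frac1N\sum_{i\leq N}e^{32\theta m_1(\sigma_i)}.
\]
The linear functional $\rho$ is our order parameter. It vanishes on charged monomials. Since $m_1(\sigma_i)$ is the sum of three of the $u_a$, Lemma \ref{lem:tails} and \eqref{eq:wick} give
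\begin{equation}\label{eq:apriori}
|\rho(\phi)|\leq C\|\phi\|_x\leq C\,\Xi\,W_{16\theta}(\phi),\qquad \av{\Xi^{2p+4}}\leq C,\qquad \sP(\Xi>3)\leq C/N .
\end{equation}

For monomials $\phi_1,\ldots,\phi_k$, formula \eqref{eq:wick} expands
\begin{equation}\label{eq:average}
N^{-k}\sum_{i_1,\ldots,i_k\leq N}\av{\sigma_{i_1}^*\phi_1\wedge\cdots\wedge\sigma_{i_k}^*\phi_k}_x
\end{equation}
as a sum over pairings of the holomorphic differentials with the antiholomorphic ones. A position $l\leq k$ is \emph{linked} if one of its differentials is paired with a differential at another position. A charged position is always linked. The next bound is a simple estimate of the kind studied in \cite{MS}.

\begin{lemma}\label{lem:wick}
A pairing with $s$ linked positions contributes at most $C_kN^{-s/2}\prod_l\|\phi_l\|_x$ in modulus to \eqref{eq:average}.
\end{lemma}

\begin{proof}
A pair joining positions $l$ and $l'$ gives a factor $A_{i_li_{l'}}$, where $A$ is a constant multiple of a block of $P$. Thus $\|A\|\leq C$. Pairs with $l=l'$ give bounded factors. The sum over the index of an unlinked position is at most $CN\|\phi_l\|_x$. A linked position defines a diagonal tensor, with one leg for each pair leaving it, of Euclidean norm at most $C\sqrt N\|\phi_l\|_x$. Absorb each matrix $A$ into one of its two tensors. Contracting two tensors along all their common legs is submultiplicative for the Euclidean norm, which gives the result.
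\end{proof}

In particular, if $\phi$ has charge $-1$ and $\phi'$ has charge $1$, then
\begin{equation}\label{eq:L}
\cL(\phi,\phi'):=\frac1N\sum_{i,j\leq N}\av{\sigma_i^*\phi\wedge\sigma_j^*\phi'}_x\qquad\text{satisfies}\qquad|\cL(\phi,\phi')|\leq C\|\phi\|_x\|\phi'\|_x .
\end{equation}
We extend $\rho$ and $\cL$ linearly to absolutely convergent series of monomials.

\subsection{The cavity equation}

The \emph{message} of a finite weighted hypertree with root $o$ is the linear functional $\phi\mapsto\av{\sigma_o^*\phi}$. Arbitrary complex weights and potentials are allowed. A message vanishes on charged monomials, commutes with complex conjugation, and is bounded by $CW_{16\theta}(\phi)$. Let $\cK$ be the closed convex hull of all messages for the norm
\[
|\varpi|_*=\sup_\phi|\varpi(\phi)|/W_\theta(\phi).
\]
By \eqref{eq:summable}, $\cK$ is compact.

Take a vertex with potential $V$ of law $\tau$, and let $\varpi_V$ be its message when it is isolated. Attach to it a Poisson number $k$ of hyperedges, with mean $\bar c$ and with independent weights of law $\nu$. The other $dk$ vertices of these hyperedges are the roots of disjoint hypertrees. Let $S:\cS^{1+dk}\to\cS^{1+dk}$ be the composition of the $k$ corresponding maps $S_w$, the new root being the first factor. For $\varpi\in\cK$ define
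\begin{equation}\label{eq:cavity}
(\cT\varpi)(\phi)=\E\Big[(\varpi_V\otimes\varpi^{\otimes dk})\Big(S^*\phi^{(1)}\wedge e^{QD(S^*\varphi^\oplus-\varphi^\oplus)}\Big)\Big].
\end{equation}
Brackets factorize over connected components. So, if the attached hypertrees are i.i.d.\ with mean message $\varpi$, then $\cT\varpi$ is the mean message of the new root.

For fixed $k$, $V$ and weights, the form in \eqref{eq:cavity} has a mild majorant, as in Lemma \ref{lem:forms}. The expression under the expectation is thus continuous in $\varpi$ for each $\phi$. It is a convex combination of messages when $\varpi$ is one, so it always belongs to $\cK$. On $\cK$, convergence for each $\phi$ is equivalent to convergence in norm. By dominated convergence, $\cT$ maps $\cK$ continuously into itself, and Schauder's theorem gives a fixed point.

\subsection{Interpolation}\label{sec:interpolation}

\begin{proposition}\label{prop:cavity}
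The map $\cT$ has a unique fixed point $\varpi\in\cK$. For the hypergraph $G_N$ and every monomial $\phi$, we have $\E\av{|\rho(\phi)-\varpi(\phi)|^2}\to0$.
\end{proposition}

\begin{proof}
We prove the convergence for an arbitrary fixed point $\varpi$, which implies uniqueness.

\emph{Step 1: the interpolating hypergraph.}
Let $\delta>0$. Choose a random rooted hypertree $\Gamma$, taking finitely many values, whose mean message $\varpi'$ satisfies $|\varpi'-\varpi|_*\leq\delta$ and $|\cT\varpi'-\varpi|_*\leq\delta$. For $t\in[0,1]$, start from $G_N$ with $\bar c$ replaced by $t\bar c$, and call its hyperedges \emph{internal}. At each $i\in[N]$, add a Poisson number of \emph{pendant} hyperedges, with mean $(1-t)\bar c$ and weights of law $\nu$. The other $d$ vertices of a pendant hyperedge are the roots of new independent copies of $\Gamma$.

For a neutral monomial $\phi$, put
\[
Y_\phi=\frac1N\sum_{i\leq N}\sigma_i^*\phi-\varpi(\phi),\qquad y_\phi=\av{Y_\phi}_x=\rho(\phi)-\varpi(\phi),\qquad \cO=Y_\phi\wedge Y_{\bar\phi}.
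\]
By Lemma \ref{lem:wick}, $\av\cO=\av{|y_\phi|^2}+O(N^{-1})$. Here and below, the terms $O(\cdot)$ may depend on $\phi$, whereas the constants $C$ do not. Neither depends on $t$ or $\Gamma$. Set
\[
v(t)=\sup_\phi\ \limsup_{N\to\infty}\frac{(\E\av{|y_\phi|^2})^{1/2}}{W_\theta(\phi)} .
\]
This function is bounded, by \eqref{eq:apriori}. At $t=0$, $\rho(\phi)$ is the average of $N$ i.i.d.\ variables with mean $(\cT\varpi')(\phi)$. Hence $v(0)\leq\delta$.

\emph{Step 2: adding one hyperedge.}
Add a hyperedge $e$ of weight $w$, and let $\cO'$ be the new form $\cO$. By \eqref{eq:R} and \eqref{eq:stokes}, the change in $\av\cO$ is exactly
\begin{equation}\label{eq:increment}
\av{(\cO'-\cO)\wedge\sigma_e^*R_w}-\av{Q\cO\wedge\sigma_e^*B_w},
\end{equation}
where $\sigma_e=(\sigma_i)_{i\in e}$ and the brackets refer to the hypergraph without $e$. For a functional $\varrho$ vanishing on charged monomials, let $\varrho^{\otimes d}$ act on the last $d$ factors of $\cS^p$, and put
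\[
\sA(\phi,\varrho)=\rho(\varrho^{\otimes d}\Psi_\phi)-\cL(Q\phi,\varrho^{\otimes d}B).
\]
We claim that the average of \eqref{eq:increment} over a uniform internal hyperedge and its weight is
\begin{equation}\label{eq:internal}
\frac pN\av{y_{\bar\phi}\sA(\phi,\rho)+y_\phi\sA(\bar\phi,\rho)}+O(N^{-3/2}).
\end{equation}
To see this, expand all forms in monomials and apply Lemma \ref{lem:wick}. The resulting bounds are summable and integrable, by mildness, \eqref{eq:cauchy} and \eqref{eq:apriori}. Suppose first that the $p$ indices of $e$ are summed independently.

In the first term of \eqref{eq:increment}, the change in $Y_\phi$ is $N^{-1}\sum_{l\leq p}\sigma_e^*(S_w^*\phi^{(l)}-\phi^{(l)})$. It already carries a factor $N^{-1}$, so up to $O(N^{-3/2})$ only pairings without linked positions remain. By symmetry they give $\frac pNy_{\bar\phi}\,\rho(\rho^{\otimes d}\Psi_\phi)$, and the same with $\phi$ and $\bar\phi$ exchanged. The product of the changes in $Y_\phi$ and $Y_{\bar\phi}$ contributes $O(N^{-2})$.

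In the second term, $Q\cO=QY_\phi\wedge Y_{\bar\phi}+Y_\phi\wedge QY_{\bar\phi}$. The form $Q\phi$ has charge $-1$, so its position is linked. Up to $O(N^{-3/2})$, exactly one other position is linked. It must have charge $1$, so it is one of the $p$ positions of $B$. Each remaining position is evaluated by $\rho$. This gives $\frac pNy_{\bar\phi}\,\cL(Q\phi,\rho^{\otimes d}B)$, and the same with $\phi$ and $\bar\phi$ exchanged.

Finally, by inclusion--exclusion, requiring the indices of $e$ to be distinct adds sums of the same kind with merged positions and an extra factor $N^{-1}$. These are $O(N^{-2})$, which proves \eqref{eq:internal}.

To add a pendant hyperedge at a uniform vertex of $[N]$, first add $d$ disjoint copies of $\Gamma$. This does not change $\av\cO$. In \eqref{eq:increment}, integration over these copies applies $\varpi'$ to the last $d$ factors. The same expansion gives the average change
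\begin{equation}\label{eq:pendant}
\frac1N\av{y_{\bar\phi}\sA(\phi,\varpi')+y_\phi\sA(\bar\phi,\varpi')}+O(N^{-3/2}).
\end{equation}

\emph{Step 3: Gronwall's inequality.}
The quantity $\av\cO$ is bounded uniformly over all hypergraphs, so we may differentiate in the Poisson intensities. The derivative of $\E\av\cO$ in $t$ is the expectation of $\bar cN/p$ times \eqref{eq:internal} minus $\bar cN$ times \eqref{eq:pendant}, that is,
\begin{equation}\label{eq:derivative}
\bar c\,\E\big\langle y_{\bar\phi}\big(\sA(\phi,\rho)-\sA(\phi,\varpi')\big)+y_\phi\big(\sA(\bar\phi,\rho)-\sA(\bar\phi,\varpi')\big)\big\rangle+O(N^{-1/2}).
\end{equation}
Write $\rho^{\otimes d}-\varpi'^{\otimes d}$ as a telescoping sum. Lemma \ref{lem:forms}, \eqref{eq:apriori} and \eqref{eq:L} give
\[
|\sA(\phi,\rho)-\sA(\phi,\varpi')|\leq C\,\Xi^p\,W_\theta(\phi)\sum_{\phi'}a_\phi(\phi')\Big(\frac{|y_{\phi'}|}{W_\theta(\phi')}+\delta\Big).
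\]
Here $\phi'$ runs over neutral monomials, and the $a_\phi(\phi')\geq0$ have sum at most one. They are deterministic, being built from the moduli of the coefficients of $\Psi_\phi$, $Q\phi$ and $B$.

By \eqref{eq:apriori}, the event $\{\Xi>3\}$ contributes $O(N^{-1/2})$ to \eqref{eq:derivative}. On its complement we use the Cauchy--Schwarz inequality. Integrate in $t$, take the upper limit in $N$ by Fatou's lemma, and take the supremum over $\phi$. We obtain
\[
v(t)^2\leq\delta^2+C\int_0^tv(s)\big(v(s)+\delta\big)\dd s .
\]
Hence $v(1)\leq C\delta$. At $t=1$ the hypergraph is $G_N$, which does not depend on $\delta$. Thus $v(1)=0$.
\end{proof}

We write $\varpi_{\lambda,\eps,\kappa}$ for the fixed point, and now remove $\kappa$.

\begin{corollary}\label{cor:poisson}
For the adjacency tensor of $G_N$, the quantity $N^{-1}\E\cH_\eps$ converges to
\begin{equation}\label{eq:formula}
h_\eps(\lambda)=\log\eps+\lim_{\kappa\downarrow0}\int_\eps^\infty\Big(\frac1s-\varpi_{\lambda,s,\kappa}(|x|^2)\Big)\dd s .
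\end{equation}
If $\tau=\delta_0$ and $\omega^p=1$, then $h_\eps(\omega\lambda)=h_\eps(\lambda)$.
\end{corollary}

\begin{proof}
Let $\cH_{\eps,\kappa}=\cH(\Phi)$, with $\kappa\leq1$. Comparing $\Phi$ with $s\|x\|^2$ in \eqref{eq:concave} gives $0\leq\E\cH_{s,\kappa}-N\log s\leq CNs^{-d}$ for $s\geq1$. Therefore
\[
\frac1N\E\cH_{\eps,\kappa}=\log\eps+\int_\eps^\infty\Big(\frac1s-\E\av{\rho(|x|^2)}_s\Big)\dd s .
\]
The integrand lies in $[0,1/s]$, and the tail of the integral is small uniformly in $N$. Proposition \ref{prop:cavity} gives the limit. By \eqref{eq:concave} and Lemma \ref{lem:tails}, $0\leq\cH_{\eps,\kappa}-\cH_\eps\leq\kappa N\,p!\,\eps^{-p}$, which proves \eqref{eq:formula}.

In the construction of $\cT$, multiply all variables of one attached hypertree by $\omega$. Since $\omega^{-d}=\omega$, this has the same effect on $\Phi$ and on $\sigma_o$ as multiplying the weight of the attaching hyperedge by $\omega$. So rotating $\nu$ by $\omega$ changes neither $\cT$ nor $h_\eps$. If $\tau=\delta_0$, rotating both $\lambda$ and $\nu$ multiplies $f$ by $\omega$ and does not change $h_\eps$ either.
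\end{proof}

\subsection{L\'evy--Khintchine sequences}\label{sec:lindeberg}

\begin{proposition}\label{prop:LK}
Let $(T_N)$ be a L\'evy--Khintchine sequence, $|b_N|\leq1$, $\lambda\in\C$ and $\eps>0$. Then $N^{-1}\cH_\eps(\lambda,T_N+b_N\1^{\otimes p})$ converges in $L^1$ to a constant $h_\eps(\lambda)$. The function $h_\eps$ depends only on $p$ and $(\Lambda,\tau)$. If $\tau=\delta_0$, it is invariant under $p$-th roots of unity.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:perturbation}(1), the term $b_N\1^{\otimes p}$ changes $\cH_\eps$ by $O(\log N)$, so we take $b_N=0$. Let $\mathcal F$ be the set of smooth $g:\R\to\R$ with $g(0)=0$, $|g(w)|\leq\log(2+|w|)$ and $|g'|,|g''|,|g'''|\leq1$. By Lemma \ref{lem:perturbation}(2), $\cH_\eps$ is, as a function of one entry, a constant plus an element of $C\mathcal F$. Since $g(w)^2\leq C\min(w^2,|w|^\beta)$ on $\mathcal F$, the Efron--Stein inequality gives $\mathrm{Var}(\cH_\eps)\leq CN$. It remains to treat the mean, by Lindeberg's replacement method \cite{Chatterjee}.

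Let $\Lambda_N$ be $N^d$ times the law of $X_N$. By (H1), uniformly in $N$ and $g\in\mathcal F$, the part of $\Lambda_N(|g|)$ coming from $|w|>L$ is $O(L^{-\beta/2})$. Also $|\Lambda_N(g)|\leq C\|g\|_{C^2}$ for all $g$ with $g(0)=0$. By (H2) and the Arzel\`a--Ascoli theorem, $\Lambda_N$ converges uniformly on $\mathcal F$ to a limit determined by $\Lambda$.

Given $\delta>0$, let $\Lambda'$ be the restriction of $\Lambda_n$ to $[-L,L]$. If $n$ and $L$ are large, then $|\Lambda_N-\Lambda'|\leq\delta$ on $\mathcal F$ for all large $N$. Choose $\bar c$ and $\nu$ such that $\Lambda'(g)=\bar c\,d!\int g(w/d!)\,\nu(\dd w)$. By (H3), there is a compactly supported law $\tau'$ within $\delta$ of the law of the diagonal entries on $\mathcal F$, for all large $N$. We take $\tau'=\delta_0$ if $\tau=\delta_0$.

The adjacency tensor of $G_N$ with parameters $(\bar c,\nu,\tau')$ has independent entries up to symmetry. Its entries $X_N'$ with distinct indices satisfy $N^d\E g(X_N')\to\Lambda'(g)$, uniformly on $\mathcal F$. Replace the entries of $T_N$ by those of this tensor, one at a time. The diagonal entries and those with distinct indices change $\E\cH_\eps$ by at most $C\delta N$ in total. There are $O(N^d)$ other entries, and by (H1) each changes it by $O(N^{-d})$. We conclude by Corollary \ref{cor:poisson}, letting $\delta\downarrow0$.
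\end{proof}

\section{Convergence of the eigenvalue distribution}\label{sec:small}

We return to $\Phi=\|f\|^2+\eps\|x\|^2$ with $f=\lambda x^{\circ d}-T.x^d$ and $\eps\leq1$. From now on, $\lambda$ stays in a compact subset of $\C$, or of $\C\setminus\{0\}$ in case (C). Constants may depend on this set and on the model, but not on $N$ or $\eps$. With $n(\eps)=N^{-1}\sum_i\E n_i$, identity \eqref{eq:count} gives
\begin{equation}\label{eq:integral}
\frac1N\E[\cH_\eps-\cH_0]=\int_0^\eps n(s)\frac{\dd s}s .
\end{equation}
The function $n$ is nondecreasing, by convexity of $\cH_\eps$ in $\log\eps$. It measures the proportion of small singular values of $J(x)$ when $x$ has law $\sP$. We bound it in two ways. Both use that $J$ is complex symmetric, which holds because $T$ is symmetric.

\subsection{A Wegner estimate}

As in Wegner's argument \cite{Wegner}, we average over one real parameter.

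\begin{lemma}\label{lem:wegner}
\begin{enumerate}
\item Let $T$ be a random symmetric tensor whose entry $T_{i,\ldots,i}$ is real, independent of the other entries, and has a density bounded by $A$. Then $\E n_i\leq C(A\eps^{d/2})^{1/(p+2)}$, where $C$ depends only on $p$.
\item In case (C), $\E n_i\leq C\eps^{d/(2p+4)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the tensor depend affinely on $s\in\C$. Write $u(s)=\cH_\eps$, $F=(\sqrt\eps x,f)$ and $\dot F=\partial_sF$. From \eqref{eq:ibp} and \eqref{eq:variation}, with $\partial_{\bar s}\Phi=\sum_a\overline{\dot F_a}F_a$, we get
\begin{equation}\label{eq:laplacian}
\partial_s\partial_{\bar s}u=\av{\|(1-P)\dot F\|^2},\qquad|\partial_{\bar s}n_i|\leq\av{\|\dot F\|\sqrt\eps|x_i|}.
\end{equation}
In particular $u$ is subharmonic. The diagonal entry of $1-P$ at the member $f_i$ is $\eps((JJ^*+\eps)^{-1})_{ii}$. It equals $P_i$, since $JJ^*=\overline{J^*J}$. By \eqref{eq:OU} and Jensen's inequality,
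\begin{equation}\label{eq:lower}
\av{|x_i|^{2d}P_i}=\frac{\eps^{-d}}p\av{(\eps|x_i|^2)^p}\geq\frac{\eps^{-d}}p\,n_i^p .
\end{equation}

(1) Fix the other entries and take $s=T_{i,\ldots,i}$. Then $\partial_s\partial_{\bar s}u$ is the left side of \eqref{eq:lower}. By Lemma \ref{lem:perturbation}(1), $u(s)\leq C\log|s|+O(1)$ at infinity, so $\Delta u$ has total mass at most $C$. Hence
\[
\int_\C n_i^p\leq C\eps^d,\qquad|\nabla n_i|\leq C\eps^{-d/2}.
\]
If $n_i\geq t$ at a real point, then $n_i\geq t/2$ on a vertical segment of length $t\eps^{d/2}/C$ through that point. The set of such real points therefore has measure at most $C\eps^{d/2}t^{-p-1}$. Thus $\E n_i\leq t+CA\eps^{d/2}t^{-p-1}$, and we optimize in $t$.

(2) Let $k$ be the degree of $i$, and multiply the $k$ weights $w=(w_e)_{e\ni i}$ by $s$. For $j\neq i$ we have $s\partial_sf_j=x_i\partial_{x_i}f_j$. So the vector $s\dot F-x_i\partial_{x_i}F$ has only two nonzero coordinates: $f_i-p\lambda x_i^d$ at the member $f_i$, and $-\sqrt\eps x_i$ at the member $\sqrt\eps x_i$. Since $1-P$ annihilates $\partial_{x_i}F$, \eqref{eq:laplacian} and \eqref{eq:lower} give
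\[
|s|^2\partial_s\partial_{\bar s}u\geq\frac p2|\lambda|^2\eps^{-d}n_i^p-2 .
\]
Now $\Delta u$ has mass at most $Ck$, and $|\nabla n_i|\leq Ck\eps^{-d/2}$. The argument of (1), in the rectangle $[1,2]+\ii[-1,1]$, yields
\[
\int_1^2n_i(sw)\,\dd s\leq C(k+1)^2\eps^{d/(2p+4)}.
\]
Suppose that the density of the weights is at most $A$ and is supported in $[-L,L]$. Condition on the hypergraph and on the other weights. For each $s\in[1,2]$, the conditional mean of $n_i$ is at most $(2A)^k\int_{[-L,L]^k}n_i(sw)\,\dd w$. Averaging over $s$ bounds it by $C(4AL)^k(k+1)^2\eps^{d/(2p+4)}$. The degree $k$ is binomial with bounded mean, so its exponential moments are bounded.
\end{proof}

\subsection{Small singular values under heavy tails}

In case (B), Lemma \ref{lem:wegner} is useful only when $\eps$ is below a negative power of $N$. For larger $\eps$ we use the many small non-diagonal entries.

\begin{lemma}\label{lem:heavy}
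In case (B), there is $a>0$ such that $n(\eps)\leq C\eps^a$ for $N^{-a}\leq\eps\leq1$.
\end{lemma}

\begin{proof}
Take $a=\gamma/(4p+6)$. We may assume that $\eps$ is small, and hence that $N$ is large. Set $t=\eps^a$.

\emph{Step 1: reduction to a fixed configuration.}
Let $T'$ be obtained from $T_N$ by setting to zero all entries of modulus greater than $1/\eps$, and let $n'$ be the corresponding function. By (H1), (H3) and Lemma \ref{lem:perturbation}(2), this changes $\E\cH_\eps$ and $\E\cH_{\eps/2}$ by $O(N\eps^{\beta/2})$. Convexity in $\log\eps$ gives $n(\eps/2)\leq n'(\eps)+C\eps^{\beta/2}$. After decreasing the final exponent, it suffices to prove $n'(\eps)\leq Ct$. We work with $T'$ from now on.

Let $Z=N^{-1}\sum_iP_i\1_{\eps|x_i|^2>t}$. By Lemma \ref{lem:tails}, $n'(\eps)\leq2t+\E\,\sP(Z\geq t)$. Let $\mathcal X$ be the set of $x$ which have at least $tN$ coordinates of modulus at least $1$ and satisfy
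\[
\Sigma(x):=\frac1N\sum_i(1+|x_i|)^{4p^2}\leq\eps^{-3p^2}.
\]
The first condition holds when $Z\geq t$. By Markov's inequality, the second fails with $\sP$-probability at most $C\eps$. Let $\mathcal B_x$ be the event $\Tr\eps(J^*J+\eps)^{-1}\geq tN$, where $J=J(x)$. Using $m\geq\eps\|x\|^2$, Fubini's theorem and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:firstmoment}
\E\,\sP(Z\geq t)\leq C\eps+\eps^{-N}\sup_{x\in\mathcal X}\big(\E(\det M)^2\big)^{1/2}\,\P(\mathcal B_x)^{1/2}.
\end{equation}
Fix $x\in\mathcal X$.

\emph{Step 2: the determinant.}
The $j$-th column of $J$ is $d(\lambda-T'_{j,\ldots,j})x_j^{d-1}\be_j+\sum_eT'_ev_e$, where $e$ runs over the non-constant multisets of size $p$ containing $j$. The vectors $v_e$ are deterministic, and $\|v_e\|\leq C\prod_k(1+|x_k|)^p$, the product being over the distinct elements of $e$. For $1\leq q\leq4p$, it follows that
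\[
\sum_e\|v_e\|^q\leq C(1+|x_j|)^{pq}\big(N\Sigma(x)\big)^d .
\]
By (H1), $|\E T'_e|\leq C\eps^{-1}N^{-d}$ and $\E|T'_e|^q\leq C\eps^{-q}N^{-d}$ for $q\geq2$. Rosenthal's inequality in a Hilbert space \cite[Chapter 6]{LT} shows that the norm of this column is at most $\eps^{-C}(1+|x_j|)^p$ in $L^{4p}$.

Hadamard's inequality gives $\det M\leq\prod_jM_{jj}$. Finner's inequality \cite{Finner} states that $\E\prod_jZ_j\leq\prod_j\|Z_j\|_{L^p}$ for nonnegative functions $Z_j$ of independent variables, if each variable enters at most $p$ of them. It applies to $Z_j=M_{jj}^2$. With the inequality of arithmetic and geometric means, we get
\begin{equation}\label{eq:det}
\E(\det M)^2\leq\eps^{-CN}\prod_j(1+|x_j|)^{4p}\leq\eps^{-C'N}.
\end{equation}

\emph{Step 3: approximate null vectors.}
Fix a set $K$ of $\lfloor tN/4\rfloor$ indices with $|x_k|\geq1$, and let $J'$ be the principal submatrix of $J$ on $[N]\setminus K$. On $\mathcal B_x$, at least $tN/2$ singular values of $J$ are at most $s_0=\sqrt{2\eps/t}$. So there is a subspace $E$ of dimension at least $tN/4$, consisting of vectors vanishing on $K$, on which $\|J'v\|\leq s_0\|v\|$.

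Let $\Pi$ be the orthogonal projection onto $E$. Choose $I\subset[N]\setminus K$ of size $\lceil tN/8\rceil$ maximizing $\det\Pi_{II}$. For $i\in I$, the squared distances from the $N$ vectors $\Pi\be_j$ to the span of $(\Pi\be_l)_{l\in I\setminus\{i\}}$ add up to $\dim E-|I|+1\geq tN/8$. By maximality, the largest is attained at $j=i$, where it equals $1/(\Pi_{II}^{-1})_{ii}$. Thus the vectors $v_i=\Pi_{\cdot I}\Pi_{II}^{-1}\be_i$, $i\in I$, satisfy
\begin{equation}\label{eq:null}
v_i|_K=0,\qquad v_i|_I=\be_i,\qquad\|v_i\|^2\leq8/t,\qquad\|J'v_i\|\leq s_0\|v_i\|.
\end{equation}
For a deterministic $I\subset[N]\setminus K$ of this size, let $\mathcal A_I$ be the event that vectors satisfying \eqref{eq:null} exist. We have shown that $\P(\mathcal B_x)\leq2^N\max_I\P(\mathcal A_I)$.

\emph{Step 4: resampling.}
Resample the entries $T'_e$ for which $e$ consists of two distinct elements of $I$ and $p-2$ distinct elements of $K$. This gives a symmetric matrix $\tilde J'$ which differs from $J'$ only in the block $I\times I$. If both matrices satisfy $\mathcal A_I$, then for all $i,j\in I$,
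\[
|J'_{ij}-\tilde J'_{ij}|=|\tilde v_i^{\top}J'v_j-(\tilde J'\tilde v_i)^{\top}v_j|\leq r:=16s_0/t .
\]
These differences are independent for $i<j$. Conditioning on the entries which were not resampled and using Jensen's inequality, we find
\[
\P(\mathcal A_I)^2\leq\prod_{i<j}\P(|J'_{ij}-\tilde J'_{ij}|\leq r).
\]
Each difference is a sum of $\binom{|K|}{p-2}$ independent symmetric terms, of moduli at least $|T'_e-\tilde T'_e|$. Here $r=C\eps^{1/2}t^{-3/2}$ is small and at least $N^{-a/2}$. So (B) and (H1) give
\[
\P(|T'_e-\tilde T'_e|>r)\geq\P(2r<|X_N|\leq1/\eps)\,\P(|X_N|\leq r)\geq r^{-\gamma}N^{-d}/C .
\]
By L\'evy's inequality \cite[Chapter 2]{LT}, the probability that a sum of independent symmetric terms exceeds $r$ in modulus is at least half the probability that some term does. Hence $\P(|J'_{ij}-\tilde J'_{ij}|>r)\geq t^{p-2}r^{-\gamma}/(CN)$, and by the choice of $a$,
\[
\P(\mathcal B_x)\leq2^N\exp(-Nt^pr^{-\gamma}/C)\leq2^N\exp(-N\eps^{-\gamma/4}/C).
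\]
Together with \eqref{eq:det}, this makes the last term of \eqref{eq:firstmoment} at most $\eps$ when $\eps$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:conclusion}

Let $\hat T_N=T_N+b_N\1^{\otimes p}$, with $b_N=0$ in case (C). We claim that for some $a>0$,
\begin{equation}\label{eq:UI}
0\leq\frac1N\E\big[\cH_\eps(\lambda,\hat T_N)-\cH_0(\lambda,\hat T_N)\big]\leq C\eps^a+o(1)
\end{equation}
as $N\to\infty$, uniformly for $\lambda$ in our compact set. In cases (A) and (C) this follows from \eqref{eq:integral} and Lemma \ref{lem:wegner}.

In case (B), take $\eps_N=N^{-A}$ with $A$ large. Lemma \ref{lem:wegner}(1), applied to $\hat T_N$, gives $\E[\cH_{\eps_N}-\cH_0]=o(N)$. Lemma \ref{lem:heavy} and the monotonicity of $n$ give, for $T_N$,
\[
\frac1N\E[\cH_\eps-\cH_{\eps_N}]\leq C\eps^a+CN^{-a^2}\log N .
\]
By Lemma \ref{lem:perturbation}(1), passing from $T_N$ to $\hat T_N$ changes the left side by $O(N^{-1}\log N)$. This proves \eqref{eq:UI}.

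By Proposition \ref{prop:LK} and \eqref{eq:UI}, $h_0=\lim_{\eps\downarrow0}h_\eps$ is finite, $0\leq h_\eps-h_0\leq C\eps^a$, and $\E|N^{-1}\cH_0-h_0|\to0$, boundedly on the compact set. Let $g\in C_c^\infty(\C)$, and in case (C) assume that $g$ is constant near $0$. By \eqref{eq:potential},
\[
\int g\,\dd\mu_{\hat T_N}=\frac1{2\pi}\int U_{\hat T_N}\Delta g\ \longrightarrow\ \frac d{4\pi}\int h_0\,\Delta g\qquad\text{in }L^1(\P).
\]
Such functions $g$ are uniformly dense in $C_c(\C)$. Moreover, Jensen's formula and the bound $\E\cH_0\leq\E\cH_1\leq CN$ give
\begin{equation}\label{eq:tight}
\E\int\log^+|z|\,\mu_{\hat T_N}(\dd z)=\frac1{2\pi}\int_0^{2\pi}\E\,U_{\hat T_N}(e^{\ii s})\,\dd s\leq C .
\end{equation}
So no mass escapes to infinity, and $\mu_{\hat T_N}$ converges weakly in probability to a probability measure $\mu$ determined by $h_0$. The dependence on $(\Lambda,\tau)$ and the symmetry follow from Proposition \ref{prop:LK}.

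Finally, Lemma \ref{lem:perturbation} gives $|h_0(\lambda)-h_0(\lambda')|\leq C\eps^a+C\eps^{-d/2}|\lambda-\lambda'|$ for every $\eps\leq1$. Hence $h_0$ is locally H\"older continuous, away from $0$ in case (C). The Riesz measure of a locally bounded subharmonic function has no atom, so the claim on atoms follows from \eqref{eq:mu}. \qed

\section{Application 1: sparse Erd\H{o}s--R\'enyi hypergraphs}

\begin{proof}[Proof of Theorem \ref{thm:ER}]
Both models are L\'evy--Khintchine sequences, with $\Lambda(g)=c\,\E g(w_e/d!)$. The first satisfies (C), and the second satisfies (A) when $\delta>0$. It remains to study $\delta\downarrow0$.

Fix $\lambda$, and write $h(\eps,\delta)$ for $h_\eps(\lambda)$ in the second model. Proposition \ref{prop:LK} also applies at $\delta=0$, where $W$ plays no role. Let $h_*=\lim_{\eps\downarrow0}h(\eps,0)\in[-\infty,\infty)$. Lemmas \ref{lem:perturbation}(2) and \ref{lem:wegner}(1) give
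\[
|h(\eps,\delta)-h(\eps,0)|\leq C\delta\eps^{-d/2},\qquad0\leq h(\eps,\delta)-h(0,\delta)\leq C(\eps^{d/2}/\delta)^{1/(p+2)}.
\]
In particular $\limsup_{\delta\downarrow0}h(0,\delta)\leq h_*$. Suppose that $h_*$ is finite. Fix $L\geq2$, and let $\eps_\pm=(L^{\pm1}\delta)^{2/d}$. By convexity in $\log\eps$, as $\delta\downarrow0$,
\[
h(\eps_+,\delta)-h(\eps_-,\delta)\leq C\log L\,\big(h(2\eps_+,\delta)-h(\eps_+,\delta)\big)\leq C\log L\,\big(L^{-1}+o(1)\big).
\]
Hence $\liminf_{\delta\downarrow0}h(0,\delta)\geq h_*-CL^{-1}\log L-CL^{-1/(p+2)}$. Letting $L\to\infty$, we see that $h(0,\delta)\to h_*$ for every $\lambda$.

As functions of $\lambda$, the $\frac d2(h(0,\delta)-c_d)$ are subharmonic and locally uniformly bounded above. By \eqref{eq:tight}, their means on the unit circle are nonnegative. They are therefore relatively compact in $L^1_{\mathrm{loc}}$, and so converge in $L^1_{\mathrm{loc}}$ to their pointwise limit. The bound \eqref{eq:tight} is uniform for $\delta\leq1$. Thus the limiting measures converge weakly to the probability measure $\mu_c=\frac d{4\pi}\Delta h_*$.
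\end{proof}

\section{Application 2: L\'evy tensors}

\begin{proof}[Proof of Theorem \ref{thm:Levy}]
Let $w=X/a_N$ and $b_N=\E w\1_{|w|\leq1}$. We check that $T_N-b_N\1^{\otimes p}$ is a L\'evy--Khintchine sequence satisfying (B). We use Karamata's theorem and Potter's bounds \cite{BGT}.

The law of $w$, multiplied by $N^d$, converges vaguely on $\R\setminus\{0\}$ to
\[
\Lambda_0(\dd u)=\alpha\big(\theta_+\1_{u>0}+(1-\theta_+)\1_{u<0}\big)|u|^{-1-\alpha}\dd u .
\]
For $0<\beta<\alpha$ and fixed $r>0$, we have
\[
N^d\,\E\min(w^2,|w|^\beta)\leq C,\qquad N^d\,\E w^2\1_{|w|\leq r}\to\frac{\alpha}{2-\alpha}r^{2-\alpha}.
\]
Since $|b_N|\leq(\E w^2\1_{|w|\leq r})^{1/2}+\P(|w|>r)$ for $r\leq1$, it follows that $N^db_N^2\to0$. Also $\E(w-b_N)\1_{|w-b_N|\leq1}=O(\P(|w|>1/2))$. This proves (H1) for $X_N=w-b_N$.

Let $g\in C_c^\infty(\R)$ with $g(0)=0$. Then $\E g'(w)=g'(0)+O(N^{-d/2})$, so Taylor's formula gives
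\[
N^d\,\E g(w-b_N)=N^d\,\E\big[g(w)-g'(0)w\1_{|w|\leq1}\big]+o(1)\to\int\big(g(u)-g'(0)u\1_{|u|\leq1}\big)\Lambda_0(\dd u).
\]
Thus (H2) holds, with $\Lambda$ depending only on $(\alpha,\theta_+)$. Condition (H3) holds with $\tau=\delta_0$.

The diagonal entries have a density bounded by $Ca_N$, and $a_N=N^{d/\alpha+o(1)}$. Take $\gamma=\alpha/4$. For large $N$ and $N^{-\gamma}\leq r\leq1/2$, we have $|b_N|\leq r$, and Potter's bounds give
\[
N^d\,\P(|X_N|>r)\geq N^d\,\P(|w|>2r)\geq r^{-\alpha/2}/C .
\]
This is at least $r^{-\gamma}$ when $r$ is small, so (B) holds. Theorem \ref{thm:main}, applied with the shift $b_N\1^{\otimes p}$, gives the result.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} K.~Adhikari and S.~Parui. Spectrum and local weak convergence of sparse random uniform hypergraphs. arXiv:2509.05102, 2025.
\bibitem{BM} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174, 2019.
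\bibitem{BAG} G.~Ben Arous and A.~Guionnet. The spectrum of heavy tailed random matrices. \emph{Comm. Math. Phys.}, 278, 2008.
\bibitem{BGV} N.~Berline, E.~Getzler and M.~Vergne. \emph{Heat Kernels and Dirac Operators}. Springer, 1992.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BI} R.~Bonnin and A.~Imbert. Spectral aspects of random heavy-tailed tensors. arXiv:2607.24695, 2026.
\bibitem{BCC} C.~Bordenave, P.~Caputo and D.~Chafa\"i. Spectrum of non-Hermitian heavy tailed random matrices. \emph{Comm. Math. Phys.}, 307, 2011.
\bibitem{BC} C.~Bordenave and D.~Chafa\"i. Around the circular law. \emph{Probab. Surv.}, 9, 2012.
\bibitem{BB} P.~Breiding and P.~B\"urgisser. Distribution of the eigenvalues of a random system of homogeneous polynomials. arXiv:1507.02539, 2015.
\bibitem{Chatterjee} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006.
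\bibitem{CC} G.~J. Clark and J.~Cooper. A Harary--Sachs theorem for hypergraphs. \emph{J. Combin. Theory Ser. B}, 149, 2021.
\bibitem{Cooper} J.~Cooper. Adjacency spectra of random and complete hypergraphs. \emph{Linear Algebra Appl.}, 596, 2020.
\bibitem{DLST} N.~Delporte, G.~La Scala, N.~Sasakura and R.~Toriumi. Characteristic polynomials of tensors via Grassmann integrals and distributions of roots for random Gaussian tensors. arXiv:2510.04068, 2025.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.
\bibitem{FL} S.~Franz and M.~Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.}, 111, 2003.
\bibitem{GKZ} I.~M. Gelfand, M.~M. Kapranov and A.~V. Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
\bibitem{Gurau} R.~Gurau. On the generalization of the Wigner semicircle law to real symmetric tensors. arXiv:2004.02660, 2020.
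\bibitem{Jung} P.~Jung. L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree. \emph{Trans. Amer. Math. Soc.}, 370, 2018.
\bibitem{KSV} O.~Khorunzhy, M.~Shcherbina and V.~Vengerovsky. Eigenvalue distribution of large weighted random graphs. \emph{J. Math. Phys.}, 45, 2004.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LiuBu} C.~Liu and C.~Bu. Spectra of centered adjacency tensors of Erd\H{o}s--R\'enyi random uniform hypergraphs. arXiv:2612.12644, 2026.
\bibitem{MS} J.~A. Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 262, 2012.
\bibitem{MF} A.~D. Mirlin and Y.~V. Fyodorov. Universality of level correlation function of sparse random matrices. \emph{J. Phys. A}, 24, 1991.
\bibitem{Philippon} P.~Philippon. Sur des hauteurs alternatives I. \emph{Math. Ann.}, 289, 1991.
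\bibitem{Qi} L.~Qi. Eigenvalues of a real supersymmetric tensor. \emph{J. Symbolic Comput.}, 40, 2005.
\bibitem{SSS} A.~Sah, J.~Sahasrabudhe and M.~Sawhney. The limiting spectral law for sparse iid matrices. arXiv:2310.17635, 2023.
\bibitem{Sniady} P.~\'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.}, 193, 2002.
\bibitem{Wegner} F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B}, 44, 1981.
\bibitem{Zhang} S.~Zhang. Heights and reductions of semi-stable varieties. \emph{Compositio Math.}, 104, 1996.
\end{thebibliography}

\end{document}
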